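\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rs}{R_{\mathrm{sup}}}

\begin{document}

\title{The Worst-Case Sum-Rate Gain of Secret Dirty-Paper Coding over Gaussian Superposition at High SNR Is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a transmitter with $t$ antennas sends independent confidential messages to $m$ receivers over a Gaussian MIMO broadcast channel while an external eavesdropper listens. Secret Dirty-Paper Coding (SDPC) is known to be optimal. We determine how much it can gain, in sum rate and at high SNR, over the superposition of independent Gaussian codebooks, allowing rate splitting, joint decoding, artificial noise and symbol extensions. First we show that for every fixed channel the gain is at most a factor of $4$ as the power tends to infinity. Zero-forcing with artificial noise over extended symbols attains this guarantee. Then we show that $4$ cannot be lowered. For every $\delta>0$ we construct a channel with single-antenna receivers on which no scheme of this class exceeds a fraction $1/4+\delta$ of the limiting secrecy sum capacity. The same arguments show that, at any SNR, some set of at most $s$ receivers retains a fraction $s/(\sqrt s+\sqrt t)^2$ of the secrecy sum capacity. This fraction is asymptotically tight for every ratio $s/t$.
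\end{abstract}

\section{Introduction}
Multiple antennas let a transmitter favor its receivers over an eavesdropper, and the optimal ways of doing so are now known for several channel models. These schemes are often nonlinear, while most practical systems add up independent codewords. In this work we ask how much secrecy rate that simplification can cost.

The wire-tap channel was introduced by Wyner \cite{wyner} and generalized by Csisz\'ar and K\"orner \cite{ck}. Khisti and Wornell \cite{kw} showed that beamforming is optimal for one single-antenna receiver and a multi-antenna eavesdropper. Liu and Shamai \cite{ls} treated the MIMO wire-tap channel under a covariance constraint. For several receivers, Bagherikaram, Motahari and Khandani \cite{bmk} and Ekrem and Ulukus \cite{eu} showed that the secrecy capacity region is achieved by SDPC; see also Liu et al.\ \cite{llps}. In \cite{bmk}, a superposition of Gaussian codes is shown to be optimal for degraded channels and is abandoned in favor of SDPC for the others. That paper also singles out the case of single-antenna receivers, called MISOME, and its high-SNR limit. It does not say how much is lost by keeping superposition.

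Without an eavesdropper, Jindal and Goldsmith \cite{jg} bounded the sum-rate gain of dirty-paper coding over time division by $\min(t,m)$. Lee and Jindal \cite{lj} computed its high-SNR offset from linear precoding. Li, Yang and Shamai \cite{lys} showed that Gaussian rate splitting can have an unbounded additive gap when the channel varies with the power. Yu and Rhee \cite{yr} showed that the number of active users needed for the sum capacity is at most quadratic in $t$. With secrecy, Fakoorian and Swindlehurst \cite{fs} and Geraci et al.\ \cite{geraci} studied linear precoding when the receivers eavesdrop on each other. For an external eavesdropper, we know of no earlier bound on the gain of SDPC that is independent of $t$ and $m$.

When the eavesdropper's channel has full column rank, the secrecy sum capacity saturates at high SNR, and degrees of freedom say nothing about the comparison. We prove the following.
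\begin{itemize}
\item For every fixed channel, Gaussian superposition with symbol extensions achieves at least $1/4$ of the secrecy sum capacity as the power tends to infinity (Theorem \ref{t:four}).
\item The constant $1/4$ is optimal, already for MISOME channels (Theorem \ref{t:example}). The converse covers any number of Gaussian layers, any choice of the layers that each receiver decodes, and any symbol extension. It does not cover non-Gaussian codebooks.
\item At every SNR, some $s$ receivers retain a fraction $\kappa(s/t)$ of the secrecy sum capacity, where
\begin{equation}
\kappa(d)=\frac{d}{(1+\sqrt d)^2}
\end{equation}
(Theorem \ref{t:select}). The example of Theorem \ref{t:example} shows that $\kappa$ is optimal, whatever codes are used.
\end{itemize}

For achievability, we reduce the problem to the sparsification of a John decomposition, a subject studied for instance in \cite{fy}. Our sampling lemma adapts the barrier method of Batson, Spielman and Srivastava \cite{bss}, which was randomized by Lee and Sun \cite{leesun}. Its constant is the one in the Kadison--Singer theorem of Marcus, Spielman and Srivastava \cite{mss2}. Kotowski and Oszmaniec \cite{ko} used that theorem for a related constant-fraction result on quantum measurements. For the converse, we prove a bound of Alon--Boppana type on graphs of large girth. Such bounds for scalar edge weights appear in Srivastava and Trevisan \cite{st}. Symbol extensions force us to allow matrix weights of arbitrary size.

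The paper is organized as follows. Section II gives the model. Section III expresses the secrecy sum capacity through an ellipsoid and treats receiver selection. Section IV bounds the gain of SDPC, and Section V constructs the MISOME channels that meet the bound. Section VI concludes.

\section{Preliminaries}
We consider the Secure Gaussian MIMO Broadcast Channel (SGMBC)
\begin{equation}
Y_k=H_kX+n_k,\quad k=1,\dots,m,\qquad Z=H_eX+n_e,
\end{equation}
where
\begin{itemize}
\item $X\in\R^t$ satisfies either a power constraint $\E\|X\|^2\le P$ or a covariance constraint $\E[XX^T]\preceq S$ with $S\succ0$, averaged over the block;
\item the real matrices $H_k$ and $H_e$ are fixed and known to all terminals;
\item the noises are standard Gaussian vectors, independent over time.
\end{itemize}
The channel matters only through the Gram matrices $W_k=H_k^TH_k$ and $G=H_e^TH_e$. In the MISOME case, $H_k=h_k^T$ is a row vector. Vectors in $\R^t$ are in \emph{general position} if every set of at most $t$ of them is linearly independent. Logarithms are natural, $|\cdot|$ is the determinant of a matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ are its operator and Frobenius norms.

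\begin{defi}
Receiver $k$ wants its own independent message. A rate tuple is achievable if the error probability and the normalized leakage of all the messages jointly, $\frac1nI(\text{messages};Z^n)$, can be made to tend to zero. The secrecy sum capacity is denoted by $C(P)$ or $C(S)$, and $C(\infty)=\lim_{P\to\infty}C(P)$. We write $C_\cK$ when only the receivers in $\cK$ are served.
\end{defi}

We use two known facts. The first is the SDPC theorem \cite{bmk,eu}. If $0=K_0\preceq K_1\preceq\dots\preceq K_m\preceq S$, then the rates
\begin{equation}\label{e:sdpc}
R_k=\left[\frac12\log\frac{|I+W_kK_k|}{|I+W_kK_{k-1}|}-\frac12\log\frac{|I+GK_k|}{|I+GK_{k-1}|}\right]^+
\end{equation}
are achievable. The capacity region is the closed convex hull of such tuples over all orderings of the receivers. Also $C(P)=\sup\{C(S):S\succ0,\ \tr S\le P\}$.

The second is a cooperative bound. Let $W\succeq G$ and $W\succeq W_k$ for all $k$. A receiver with Gram matrix $W$ can simulate each $Y_k$, and hence decodes all the messages. The capacity of the degraded wire-tap channel \cite{ls} then gives
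\begin{equation}\label{e:coop}
C(S)\le\frac12\log\frac{|W+S^{-1}|}{|G+S^{-1}|}.
\end{equation}
The same bound holds for $C(P)$ with $S=PI$.

\begin{defi}\label{d:sup}
A \emph{Gaussian superposition scheme} groups $N\ge1$ channel uses into one symbol in $\R^t\otimes\R^N$, so that the Gram matrices become $W_k\otimes I_N$ and $G\otimes I_N$. It sends
\[
X=X_0+X_1+\dots+X_L,
\]
where the terms are independent zero-mean Gaussian vectors and $X_0$ is artificial noise. Layer $\ell\ge1$ has a codebook of rate $\rho_\ell\geq0$, counting both message and randomization. Receiver $k$ decodes a set $\cD_k$ of layers, and each layer is decoded by at least one receiver. With $\rho(\cJ)=\sum_{\ell\in\cJ}\rho_\ell$ and $X_\cJ=(X_\ell)_{\ell\in\cJ}$, we require
\begin{equation}\label{e:dec}
\rho(\cJ)\le I(X_\cJ;Y_k\mid X_{\cD_k\setminus\cJ})\qquad\text{for all }k\text{ and }\cJ\subseteq\cD_k .
\end{equation}
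The \emph{value} of the scheme is
\begin{equation}
\frac1N\Big[\sum_{\ell=1}^L\rho_\ell-I(X_1,\dots,X_L;Z)\Big].
\end{equation}
We let $\Rs(P)$ be the supremum of the values of all schemes with $\E\|X\|^2\le NP$.
\end{defi}

\begin{rem}\label{r:del}
If $\rho(\cJ)<I(X_\cJ;Z)$, deleting the layers in $\cJ$ increases the value and preserves (\ref{e:dec}). We may therefore assume that
\begin{equation}\label{e:pos}
\rho(\cJ)\ge I(X_\cJ;Z)\qquad\text{for all }\cJ .
\end{equation}
The randomization rates can then be placed on the dominant face of the eavesdropper's multiple-access region, and the value is an achievable secrecy sum rate, as in \cite{ty}. The class contains the secret superposition scheme of \cite{bmk}, linear precoding, rate splitting with successive or joint decoding, and time sharing.
\end{rem}

\section{The Secrecy Sum Capacity of the SGMBC}
In this section, we express the secrecy sum capacity through a minimum-volume ellipsoid. We then show that a few of its contact points carry a fixed share of it.

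\subsection{Achievable Rates and the Enclosing Ellipsoid}
Let $H$ be a matrix with rows $h_1^T,\dots,h_s^T$. We call $h_a$ a \emph{stream} and assign it to a receiver $k(a)$. A receiver may have several streams. For $s\times s$ matrices $\Gamma,\Omega\succeq0$, let
\begin{equation}
\Lambda(\Gamma,\Omega)=\frac12\log|\Gamma+\Omega|-\frac12\sum_{a=1}^s\log(1+\Omega_{aa}).
\end{equation}
The next lemma obtains this rate in two ways. SDPC always obtains it, and zero-forcing obtains it if the streams are linearly independent.

\begin{lem}\label{l:rates}
Let $\Omega\succeq0$.
\begin{enumerate}
\item If $h_ah_a^T\preceq W_{k(a)}+S^{-1}$ for all $a$, then serving only the receivers $k(a)$ achieves the sum rate $\Lambda\big(H(G+S^{-1})^{-1}H^T,\Omega\big)$ under the constraint $S$.
\item If $G=I$, $h_ah_a^T\preceq W_{k(a)}$ for all $a$, and the $h_a$ are linearly independent, then there are schemes with $N=1$ whose values tend to $\Lambda(HH^T,\Omega)$ as $P\to\infty$.
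\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) By continuity, assume $\Omega\succ0$. Let $X\sim\mathcal N(0,S)$ and $V=HX+A$, where $A\sim\mathcal N(0,\Omega)$ is independent of $X$. Put $K_a=\Cov(X\mid V_{>a})$, so that $K_0\preceq\dots\preceq K_s=S$. Give each stream its own copy of its receiver, and let the transmitter add independent noise of covariance $K_0$. Applied to the resulting channel, (\ref{e:sdpc}) holds with these $K_a$. The sum rate is therefore at least
\[
\sum_a\big[I(V_a;Y_{k(a)}\mid V_{>a})-I(V_a;Z\mid V_{>a})\big]\ge h(V\mid Z)-\sum_ah(V_a\mid Y_{k(a)}).
\]
Here $\Cov(V\mid Z)=H(G+S^{-1})^{-1}H^T+\Omega$. The conditional variance of $V_a$ given $Y_{k(a)}$ is $h_a^T(W_{k(a)}+S^{-1})^{-1}h_a+\Omega_{aa}\le1+\Omega_{aa}$. This gives the claim.

2) Let $\Gamma=HH^T$ and send $X=H^T\Gamma^{-1}(V+A)$, where $V\sim\mathcal N(0,pI)$ and $A\sim\mathcal N(0,\Omega)$ are independent. Each $V_a$ is a layer, and $A$ is artificial noise. Since $h_a=H_{k(a)}^Tc$ for some $c$ with $\|c\|\le1$, receiver $k(a)$ can form $V_a+A_a$ plus noise of variance at most one. Thus $\rho_a=\frac12\log(1+p/(1+\Omega_{aa}))$ satisfies (\ref{e:dec}). For the eavesdropper, $HZ=V+A+Hn_e$ is a sufficient statistic, so
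\[
I(V;Z)=\frac12\log|pI+\Gamma+\Omega|-\frac12\log|\Gamma+\Omega|.
\]
Now let $p\to\infty$.
\end{IEEEproof}

\begin{lem}\label{l:pack}
Let $W\succeq I$, let $u_a$ be unit vectors, and let $h_a=W^{1/2}u_a$. If $x_a>0$ and $T=\sum_ax_au_au_a^T\preceq I$, then there is $\Omega\succeq0$ such that
\begin{equation}
\Lambda(HH^T,\Omega)\ge\frac12\sum_ax_a\,u_a^T(\log W)u_a .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $D=\mathrm{diag}(x_a)$ and $M=D^{1/2}HH^TD^{1/2}$, with eigenvalues $\lambda_i$. Choose $\Omega=D^{-1/2}(I-M)^+D^{-1/2}$, where $(\cdot)^+$ is the positive part. Using $\log y\le y-1$, we obtain
\[
2\Lambda=\sum_i\log^+\lambda_i-\sum_a\log(x_a+x_a\Omega_{aa})\ge\tr\phi(M)-\tr T,
\]
where $\phi(\lambda)=\min(\lambda,1)+\log^+\lambda$. The function $\phi$ is concave and $\phi(0)=0$.

The nonzero eigenvalues of $M$ are those of $T^{1/2}WT^{1/2}$. For a unit eigenvector $e$ of the latter matrix, $w=T^{1/2}e$ has norm at most one. Jensen's inequality gives $\phi(w^TWw)\ge w^T\phi(W)w$. Summing over an eigenbasis gives
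\[
\tr\phi(M)\ge\tr T\phi(W)=\tr T+\tr T\log W,
\]
which proves the lemma.
\end{IEEEproof}

\begin{lem}\label{l:john}
Given $\widetilde W_1,\dots,\widetilde W_m\succeq0$, let $W$ minimize $|W|$ subject to $W\succeq I$ and $W\succeq\widetilde W_k$ for all $k$. There are finitely many unit vectors $u_a$, weights $q_a>0$ and indices $k(a)$ such that $h_a=W^{1/2}u_a$ is an extreme point of $\{h:hh^T\preceq\widetilde W_{k(a)}\}$, and
\begin{equation}\label{e:john}
\sum_aq_au_au_a^T\preceq I,\qquad\sum_aq_ac_a=\log|W|,\qquad\text{where }c_a=u_a^T(\log W)u_a\ge0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Consider the convex hull of the unit ball and the ellipsoids $\{h:hh^T\preceq\widetilde W_k\}$. Its enclosing ellipsoid of least volume is $\{h:hh^T\preceq W\}$. By John's theorem \cite{john}, there are contact points $h_a=W^{1/2}u_a$ and weights $q_a>0$ with $\sum_aq_au_au_a^T=I$. Hence $\sum_aq_ac_a=\tr\log W=\log|W|$.

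Each contact point is extreme in the convex hull, and so it is an extreme point of the ball or of one of the ellipsoids. If it lies in the ball, then $u_a^TWu_a\le1$. This forces $Wu_a=u_a$ and $c_a=0$, and we discard such points.
\end{IEEEproof}

These lemmas give a formula for the sum capacity. It is the secrecy analogue of the minimax formula of Yu and Cioffi \cite{yc}.

\begin{thm}\label{t:sum}
For every SGMBC and every $S\succ0$,
\begin{equation}
C(S)=\min\left\{\frac12\log\frac{|W|}{|G+S^{-1}|}\ :\ W\succeq G+S^{-1},\ \ W\succeq W_k+S^{-1}\ \text{for all }k\right\}.
\end{equation}
If $G\succ0$, the same formula with $S^{-1}$ replaced by $0$ gives $C(\infty)$.
\end{thm}
\begin{IEEEproof}
The upper bound is (\ref{e:coop}), applied to $W-S^{-1}$. For the lower bound, change the input coordinates so that $G+S^{-1}=I$. Apply Lemma \ref{l:john} with $\widetilde W_k=W_k+S^{-1}$, then Lemma \ref{l:pack} with $x_a=q_a$, and then the first part of Lemma \ref{l:rates}.

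For $C(\infty)$, change coordinates so that $G=I$. This changes powers by a bounded factor and does not affect the limit. If $W\succeq I$ and $W\succeq W_k$, the bound (\ref{e:coop}) is at most $\frac12\log|W|$. For the lower bound, argue as before with $\widetilde W_k=W_k$ and $S=(P/t)I$, and let $P\to\infty$.
\end{IEEEproof}

\begin{rem}
We do not use the generalized-eigenvalue formulas of \cite[Sec.~V]{bmk}. The high-SNR expression given there cannot hold in general. For $G=I$ and an angle $\theta$ between $h_1$ and $h_2$, it allows $R_2=-\log|\cos\theta|$. For $\theta$ near $\pi/2$, this exceeds the single-receiver limit $\frac12\log^+\|h_2\|^2$.
\end{rem}

\subsection{Selecting the Receivers}
\begin{lem}\label{l:sample}
Let $\mathbf u_1,\dots,\mathbf u_s$ be independent random unit vectors, and let $A_i=\E[\mathbf u_i\mathbf u_i^T]$ satisfy $\sum_iA_i\preceq\beta I$. Then there are random weights $x_i>0$ such that $\sum_ix_i\mathbf u_i\mathbf u_i^T\preceq I$ always holds, and
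\[
\E[x_i\mid\mathbf u_i]\ge(1+\sqrt\beta)^{-2}.
\]
\end{lem}
\begin{IEEEproof}
Let $\theta=1/(1+\sqrt\beta)$ and $\eta=(1-\theta)/\beta$. Starting from $M_0=\theta I$, define
\[
\bar M_i=M_{i-1}+\eta A_i,\qquad x_i=\frac1{\eta^{-1}+\mathbf u_i^T\bar M_i^{-1}\mathbf u_i},\qquad M_i=\bar M_i-x_i\mathbf u_i\mathbf u_i^T .
\]
By the Sherman--Morrison formula, $M_i\succ0$ and $M_i^{-1}=\bar M_i^{-1}+\eta\bar M_i^{-1}\mathbf u_i\mathbf u_i^T\bar M_i^{-1}$. Therefore
\[
\E[M_i^{-1}\mid\mathbf u_1,\dots,\mathbf u_{i-1}]=2\bar M_i^{-1}-\bar M_i^{-1}M_{i-1}\bar M_i^{-1}\preceq M_{i-1}^{-1}.
\]
The inequality holds because the difference is $(M_{i-1}^{-1}-\bar M_i^{-1})M_{i-1}(M_{i-1}^{-1}-\bar M_i^{-1})$.

It follows that $\E\bar M_i^{-1}\preceq\E M_{i-1}^{-1}\preceq\theta^{-1}I$. Since $\bar M_i$ is independent of $\mathbf u_i$, Jensen's inequality gives
\[
\E[x_i\mid\mathbf u_i]\ge(\eta^{-1}+\theta^{-1})^{-1}=(1+\sqrt\beta)^{-2}.
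\]
Finally, $M_s\succ0$ gives $\sum_ix_i\mathbf u_i\mathbf u_i^T\preceq(\theta+\eta\beta)I=I$.
\end{IEEEproof}

\begin{thm}\label{t:select}
For every SGMBC, every power or covariance constraint and every integer $s\ge1$, there is a set $\cK$ of at most $s$ receivers with $C_\cK\ge\kappa(s/t)\,C$.
\end{thm}
\begin{IEEEproof}
There are finitely many sets $\cK$, so it suffices to treat a covariance constraint. Assume $C(S)>0$. Normalize $G+S^{-1}=I$, and take the decomposition (\ref{e:john}) for $\widetilde W_k=W_k+S^{-1}$. Its trace gives $q:=\sum_aq_a\le t$.

Draw $a_1,\dots,a_s$ independently with probabilities $q_a/q$. Lemma \ref{l:sample} applies with $\beta=s/q$ and gives
\[
\E\sum_ix_ic_{a_i}\ge\frac{s/q}{(1+\sqrt{s/q})^2}\sum_aq_ac_a\ge\kappa(s/t)\log|W|,
\]
because $\kappa$ is increasing. Fix an outcome that is at least the mean. Lemma \ref{l:pack}, the first part of Lemma \ref{l:rates}, and Theorem \ref{t:sum} complete the proof.
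\end{IEEEproof}

\section{The Gain of SDPC at High SNR}
In this section, we replace SDPC by zero-forcing. The selected streams must now be linearly independent, and we use a symbol extension to ensure this.

\begin{thm}\label{t:four}
For every SGMBC with $C(\infty)>0$,
\begin{equation}
\limsup_{P\to\infty}\frac{C(P)}{\Rs(P)}\le4 .
\end{equation}
The bound is achieved by zero-forcing with artificial noise over extended symbols, with each layer decoded by one receiver.
\end{thm}
\begin{IEEEproof}
First suppose that some $H_k$ does not vanish on $\ker G$. Then
\[
p=\rank\Big(G+\sum_kW_k\Big)-\rank G
\]
is positive, and it is the rank of the stacked receiver matrix restricted to $\ker G$. Taking $W=G+\sum_kW_k$ in (\ref{e:coop}) gives $C(P)\le\frac p2\log P+O(1)$. Zero-forcing inside $\ker G$ to $p$ suitable receive antennas leaks nothing and achieves $\frac p2\log P-O(1)$. In this case the ratio tends to one.

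Otherwise, restrict the input to the range of $G$ and change coordinates so that $G=I$. Take the decomposition (\ref{e:john}) for $\widetilde W_k=W_k$, so that $C(\infty)=\frac12\log|W|$. Fix $N$ and put $n_a=\lfloor Nq_a\rfloor$. For each $a$, draw $n_a$ vectors $u_a\otimes e$, with all the $e$'s independent and uniform on the unit sphere of $\R^N$.

These vectors are almost surely linearly independent. To see this, note that for every set $\cJ$ of indices,
\[
\sum_{a\in\cJ}n_a\le N\tr\sum_{a\in\cJ}q_au_au_a^T\le N\dim\mathrm{span}\{u_a:a\in\cJ\}=\dim\sum_{a\in\cJ}(u_a\otimes\R^N).
\]
By Rado's theorem \cite{rado}, a family of subspaces has linearly independent representatives whenever every subfamily spans a dimension at least its size. So some choice of the $e$'s gives independent vectors. Their Gram determinant is then a nonzero polynomial, homogeneous in each $e$, and it vanishes with probability zero.

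The second moments of the sampled vectors add up to $\sum_a(n_a/N)u_au_a^T\otimes I_N\preceq I$. Apply Lemma \ref{l:sample} with $\beta=1$. Some outcome has linearly independent vectors and
\[
\sum_ix_ic_{a_i}\ge\frac14\sum_an_ac_a ,
\]
where $a_i$ is the index of the $i$th vector. The streams $h_a\otimes e$ satisfy $h_ah_a^T\otimes ee^T\preceq W_{k(a)}\otimes I_N$. We apply Lemma \ref{l:pack} with $W\otimes I_N$, and then the second part of Lemma \ref{l:rates}, to the extended channel. This gives
\[
\lim_{P\to\infty}\Rs(P)\ge\frac1{8N}\sum_an_ac_a .
\]
As $N\to\infty$, the right side tends to $\frac18\log|W|=C(\infty)/4$.
\end{IEEEproof}

\begin{coro}\label{c:misome}
Consider a MISOME channel with $G\succ0$. If the $h_k$ are in general position, then zero-forcing with artificial noise and $N=1$ achieves at least $C(\infty)/4$ in the limit $P\to\infty$. If they are linearly independent, it achieves $C(\infty)$.
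\end{coro}
\begin{IEEEproof}
Normalize $G=I$. Every stream in Lemma \ref{l:john} is $\pm h_k$ for some $k$, so streams of the same receiver can be merged by adding their weights. For the first claim, sample $s=t$ streams as in the proof of Theorem \ref{t:select}. For the second, keep all the streams with $x_a=q_a$. In both cases the merged streams are linearly independent. Lemma \ref{l:pack} and the second part of Lemma \ref{l:rates} then apply.
\end{IEEEproof}

\section{MISOME Channels That Attain the Gain}
In this section, we show that the constants in Theorems \ref{t:select} and \ref{t:four} cannot be improved. We first describe the channel. We then show that decoding a layer at several receivers does not help on it, and finally we bound the schemes that remain.

\subsection{Construction of the Channel}
The directions of the receivers come from the following lemma, which is proved in the Appendix.

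\begin{lem}\label{l:frame}
For every integer $r\ge3$ there are an integer $t$ and $m=rt$ unit vectors $v_k\in\R^t$ in general position with the following properties.
\begin{enumerate}
\item $|v_j^Tv_k|\le1/2$ for $j\ne k$.
\item $\sum_kv_kv_k^T\preceq(1+\sqrt r)^2I$.
\item For every $N\geq1$, every $d>0$, and all $N\times N$ matrices $M_k\succeq0$ such that $\sum_kv_kv_k^T\otimes M_k\preceq I$ and $\sum_k\rank M_k\le dtN$,
\begin{equation}\label{e:frame}
\sum_k\tr M_k\le\Big(\kappa(d)+\frac7r\Big)tN .
\end{equation}
\end{enumerate}
\end{lem}

We consider the channel
\begin{equation}\label{e:chan}
Y_k=\sqrt\gamma\,v_k^TX+n_k,\qquad Z=X+n_e,\qquad\gamma=1+\epsilon,\quad0<\epsilon\le\tfrac13 .
\end{equation}
Each receiver is slightly better than the eavesdropper in its own direction. Apply Lemma \ref{l:pack} with $W=\gamma I$, $u_k=v_k$ and $x_k=(1+\sqrt r)^{-2}$. The first part of Lemma \ref{l:rates}, with $S=(P/t)I$ and $P\to\infty$, then gives
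\begin{equation}\label{e:lower}
C(\infty)\ge\frac t2\,\kappa(r)\log\gamma .
\end{equation}

\subsection{Layers Decoded by Several Receivers}
\begin{lem}\label{l:conc}
Let $U\sim\mathcal N(0,B)$ and $U'\sim\mathcal N(0,B')$ be independent, and let $n$ be independent standard Gaussian noise. Then
\[
f(W)=I\big(U;W^{1/2}(U+U')+n\big)
\]
is concave and nondecreasing in $W\succeq0$. Its gradient at $W=I$ is $\frac12[(I+B')^{-1}-(I+B'+B)^{-1}]$.
\end{lem}
\begin{IEEEproof}
We have $2f(W)=\log|I+(B'+B)W|-\log|I+B'W|$, which gives the gradient. With $B_\tau=B'+\tau B$, this also equals $\int_0^1\tr[BW(I+B_\tau W)^{-1}]\,d\tau$. For every vector $y$,
\[
y^TW(I+B_\tau W)^{-1}y=\min_u\big[(y-B_\tau u)^TW(y-B_\tau u)+u^TB_\tau u\big].
\]
This is a minimum of nondecreasing affine functions of $W$.
\end{IEEEproof}

\begin{lem}\label{l:share}
Suppose that $W_j+W_k\preceq2G$ for all $j\ne k$. Then the value of any Gaussian superposition scheme is at most
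\begin{equation}\label{e:lin}
\nu=\frac1N\Big[\sum_{k=1}^mI(X_k;Y_k)-I(X_1,\dots,X_m;Z)\Big]
\end{equation}
for some input $X=X_0+X_1+\dots+X_m$ with independent Gaussian terms and the same $N$.
\end{lem}
\begin{IEEEproof}
Assume (\ref{e:pos}). Let $\mu_\ell$ be the number of receivers that decode layer $\ell$. Number the layers with $\mu_\ell\ge2$ as $1,\dots,c$, in nonincreasing order of $\mu_\ell$. Let $U_k$ be the sum of the layers decoded only by receiver $k$. Below, $X_{<\ell}$ and $X_{\le c}$ do not include $X_0$.

Put $z_\ell=I(X_\ell;Z\mid X_{<\ell})$. By (\ref{e:pos}), $\sum_{\ell\le i}\rho_\ell\ge\sum_{\ell\le i}z_\ell$ for all $i\le c$. Summation by parts gives
\[
\sum_{\ell=1}^L\rho_\ell=\sum_k\rho(\cD_k)-\sum_{\ell\le c}(\mu_\ell-1)\rho_\ell\le\sum_k\rho(\cD_k)-\sum_{\ell\le c}(\mu_\ell-1)z_\ell .
\]
By (\ref{e:dec}), the chain rule and the independence of the layers,
\[
\rho(\cD_k)\le\sum_{\ell\le c,\ \ell\in\cD_k}I(X_\ell;Y_k\mid X_{<\ell})+I(U_k;Y_k\mid X_{\le c}).
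\]
The leakage equals $\sum_{\ell\le c}z_\ell+I(U_1,\dots,U_m;Z\mid X_{\le c})$. Hence $N$ times the value is at most
\[
\sum_{\ell\le c}\Big[\sum_{k:\,\ell\in\cD_k}I(X_\ell;Y_k\mid X_{<\ell})-\mu_\ell z_\ell\Big]+\sum_kI(U_k;Y_k\mid X_{\le c})-I(U_1,\dots,U_m;Z\mid X_{\le c}).
\]
The average of $W_k$ over any two or more receivers is at most $G$. By Lemma \ref{l:conc}, each bracket is therefore nonpositive. The remaining terms equal $N\nu$ for the input $X_0+U_1+\dots+U_m$.
\end{IEEEproof}

\subsection{MISOME Channel: Converse Proof}
\begin{thm}\label{t:example}
For every $\delta>0$ there is a MISOME channel with $G=I$, channel vectors of equal length in general position, and $0<C(\infty)<\infty$, such that for every $P$:
\begin{enumerate}
\item $\Rs(P)\le(\frac14+\delta)\,C(\infty)$;
\item $C_\cK(P)\le(\kappa(d)+\delta)\,C(\infty)$ for every $d>0$ and every set $\cK$ of at most $dt$ receivers.
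\end{enumerate}
\end{thm}
\begin{IEEEproof}
We use the channel (\ref{e:chan}). We fix $r$, and hence $t$ and $m$, and let $\epsilon\to0$. All $o(1)$ terms refer to this limit and are uniform in $P$, $N$ and the scheme.

1) \textit{Reduction to scalar streams}: Since $W_j+W_k\preceq\frac32\gamma I\preceq2I$, Lemma \ref{l:share} applies. It suffices to bound $\nu$ in (\ref{e:lin}), and we may assume $\nu>0$. Let $\Pi_k=v_kv_k^T\otimes I_N$. Replace $X_k$ by $\E[X_k\mid\Pi_kX_k]$ and move the independent remainder into $X_0$. This leaves $I(X_k;Y_k)$ unchanged and does not increase the leakage. So we can write
\[
X_k=\sum_{a:\,k(a)=k}b_aV_a
\]
with independent standard Gaussian variables $V_a$, at most $mN$ of them in total.

Let $B$ have columns $b_a$, and let $\Sigma=\Cov(Z)\succeq I+BB^T$. Put $F=B^T\Sigma^{-1}B$, so that $\Cov(V\mid Z)=I-F\succ0$ and $\rank F\le tN$. After rotating the variables of each receiver, the diagonal blocks of $F$ are diagonal, with entries $f_a\in[0,1)$. Define
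\[
\Delta=\mathrm{diag}(1-f_a),\qquad\Phi=\Delta^{-1/2}(I-F)\Delta^{-1/2},\qquad\Xi=\Sigma^{-1}B\Delta^{-1/2},
\]
and let $\xi_a$ be the columns of $\Xi$. From $\Sigma\succeq I+BB^T$ we get $B^T\Sigma^{-2}B\preceq F-F^2\preceq I-F$. Since $(F^2)_{aa}\ge f_a^2$, it follows that
\begin{equation}\label{e:xi}
\Xi^T\Xi\preceq\Phi,\qquad\|\xi_a\|^2\le f_a .
\end{equation}

2) \textit{A bound on the value}: The matrix $\Phi$ has unit diagonal, and $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$. Hence
\[
I(X_1,\dots,X_m;Z)-\sum_kI(X_k;Z)=-\frac12\log|\Phi|\ge\frac12\|\Phi^{1/2}-I\|_F^2 .
\]
By the Woodbury identity, $(\Sigma-\Cov X_k)^{-1}-\Sigma^{-1}=\sum_{a:k(a)=k}\xi_a\xi_a^T$. The tangent bound at $W=I$ from Lemma \ref{l:conc} then gives
\[
I(X_k;Y_k)-I(X_k;Z)\le\frac12\sum_{a:\,k(a)=k}\xi_a^T(\gamma\Pi_k-I)\xi_a .
\]
Let $A$ have columns $\Pi_{k(a)}\xi_a$. Combining the last two displays, we have
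\begin{equation}\label{e:key}
2N\nu\le\epsilon\|A\|_F^2-\|\Xi-A\|_F^2-\|\Phi^{1/2}-I\|_F^2 .
\end{equation}
By (\ref{e:xi}), $\|A\|_F^2\le mN$. Put $\tau=\epsilon m$. Since $\nu>0$,
\begin{equation}\label{e:small}
\|\Xi-A\|_F^2+\|\Phi^{1/2}-I\|_F^2\le\tau N .
\end{equation}
By (\ref{e:xi}) again, $O=\Xi\Phi^{-1/2}$ has $\|O\|\le1$. So (\ref{e:small}) gives
\begin{equation}\label{e:close}
\|A-O\|_F\le\|A-\Xi\|_F+\|\Phi^{1/2}-I\|_F\le\sqrt{2\tau N}.
\end{equation}

3) \textit{At most $tN$ streams matter}: Call the $tN$ streams with the largest $f_a$ strong, or all of them if there are fewer. Call the others weak. The matrix $\Delta^{-1}-\Phi$ is positive semi-definite and has rank at most $tN$. With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_i(\Phi)\ge\lambda_{i+tN}(\Delta^{-1})\ge1$ whenever the middle term is defined. Since $(1-f)^{-1/2}-1\ge f/2$, (\ref{e:small}) implies $\sum_{a\text{ weak}}f_a^2\le4\tau N$. By (\ref{e:xi}) and the Cauchy--Schwarz inequality, the weak columns contribute at most $2N\sqrt{\tau m}$ to $\|A\|_F^2$.

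4) \textit{The strong streams}: Let $A'$ and $O'$ consist of the strong columns of $A$ and $O$. By (\ref{e:close}), $A'-O'$ has at most $2\sqrt\tau N$ singular values above $\tau^{1/4}$. Write each of the corresponding left singular vectors as $\sum_{i=1}^te_i\otimes w_i$. Let $\mathcal U\subseteq\R^N$ be the span of all these $w_i$, so that $\dim\mathcal U\le2t\sqrt\tau N$. Let $Q$ be the orthogonal projection onto $\R^t\otimes\mathcal U^\perp$. It annihilates those singular vectors, and so
\[
\|QA'\|\le1+\tau^{1/4}.
\]
Each column of $QA'$ has the form $v_k\otimes w$. Thus $QA'A'^TQ=\sum_kv_kv_k^T\otimes M_k$ with $M_k\succeq0$ and $\sum_k\rank M_k\le tN$. By (\ref{e:frame}) with $d=1$,
\[
\|QA'\|_F^2\le(1+\tau^{1/4})^2\Big(\frac14+\frac7r\Big)tN .
\]
For the remaining part,
\[
\|(I-Q)A'\|_F\le\|(I-Q)O'\|_F+\sqrt{2\tau N}\le\sqrt{2t^2\sqrt\tau N}+\sqrt{2\tau N}.
\]
Together with step 3, this gives $\|A\|_F^2\le(\frac14+\frac7r+o(1))tN$. By (\ref{e:key}),
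\begin{equation}\label{e:up1}
\Rs(P)\le\frac{\epsilon t}2\Big(\frac14+\frac7r+o(1)\Big).
\end{equation}

5) \textit{Subsets of receivers}: Apply Lemma \ref{l:john} to the receivers in $\cK$. Since $\gamma I$ is feasible, $|W|\le\gamma^t$, and so $I\preceq W\preceq\gamma^tI$. Each stream is $h_a=\pm\sqrt\gamma\,v_{k(a)}$. By Jensen's inequality, $c_a\le\log(u_a^TWu_a)=\log\gamma$. Moreover,
\[
\gamma\sum_aq_av_{k(a)}v_{k(a)}^T\preceq W\preceq\gamma^tI .
\]
We use (\ref{e:frame}) with $N=1$ to bound $\sum_aq_a$. Theorem \ref{t:sum} then gives
\begin{equation}\label{e:up2}
C_\cK(P)\le\frac12\sum_aq_ac_a\le\frac t2\,\gamma^{t-1}\Big(\kappa(d)+\frac7r\Big)\log\gamma .
\end{equation}

Finally, divide (\ref{e:up1}) and (\ref{e:up2}) by (\ref{e:lower}). Since $\kappa(r)\to1$, the theorem follows by choosing $r$ large and then $\epsilon$ small.
\end{IEEEproof}

\begin{rem}
The rates in this example are small, because $\epsilon$ is chosen last. If the receivers may have several antennas, we can take $n$ parallel copies of the channel. This is its $n$-fold symbol extension, which Definition \ref{d:sup} already allows. So $C(\infty)$ is multiplied by $n$, and the bound $\Rs(P)\le(\frac14+\delta)C(\infty)$ persists. The same relative loss thus occurs at arbitrarily large rates.
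\end{rem}

\section{Conclusion}
We compared SDPC with the superposition of Gaussian codebooks on the Gaussian MIMO broadcast channel with an external eavesdropper. In sum rate and in the high-SNR limit, the supremum of the gain over all channels is exactly $4$. It is approached by MISOME channels on which rate splitting, joint decoding, artificial noise and symbol extensions together cannot close the gap. We also found the sharp fraction $\kappa(s/t)$ of the secrecy sum capacity that $s$ receivers retain. We have not bounded the gain at a fixed finite power or for weighted sum rates, and our converse leaves open what superpositions of non-Gaussian codebooks can achieve.

\appendix
\subsection{Proof of Lemma \ref{l:frame}}
1) \textit{The vectors}: Biregular bipartite graphs exist with any given degrees and arbitrarily large girth \cite{furedi}. Take one of girth greater than $4r+5$, with $t$ antenna vertices $i$ of degree $r^2$ and $m=rt$ receiver vertices $k$ of degree $r$. By \cite{mss1}, the edges have signs $\sigma_{ik}=\pm1$ such that the signed biadjacency matrix has norm at most $\sqrt{r^2-1}+\sqrt{r-1}$. Put
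\[
v_k=\frac1{\sqrt r}\sum_{i\sim k}\sigma_{ik}e_i .
\]
Two receivers share at most one antenna, so $|v_j^Tv_k|\le1/r$. Thus the first two properties hold with strict inequality.

We prove the third property with $6/r$ in place of $7/r$. This suffices for the following reason. Perturb the $v_k$ to unit vectors $v_k'$ in general position, keeping the first two properties, with $\|v_k'v_k'^T-v_kv_k^T\|\le1/(3rm)$. If $\sum_kv_k'v_k'^T\otimes M_k\preceq I$, then each $M_k\preceq I$. Hence $\sum_kv_kv_k^T\otimes M_k\preceq(1+\frac1{3r})I$, and $(1+\frac1{3r})(\kappa(d)+\frac6r)\le\kappa(d)+\frac7r$.

2) \textit{A recursion on the graph}: By scaling and continuity, assume $\sum_kv_kv_k^T\otimes M_k\prec I$. Let $E_k$ be the orthogonal projection onto the range of $M_k$. Inverses of operators attached to receiver $k$ are taken on this range and extended by zero.

Form a symmetric block matrix indexed by the vertices. Antenna $i$ has the diagonal block $I_N$, and receiver $k$ has the diagonal block $M_k^{-1}$ on the range of $M_k$. An edge $ik$ has the block $\sigma_{ik}/\sqrt r$ times the inclusion of that range into $\R^N$. The Schur complement onto the antennas is $I-\sum_kv_kv_k^T\otimes M_k$, so the block matrix is positive definite.

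Starting from $U^0_{ik}=I$, define for $0\le p\le r$
\begin{align*}
T^p_{ki}&=\Big(M_k^{-1}-\frac1r\sum_{j\sim k,\ j\ne i}E_kU^p_{jk}E_k\Big)^{-1},\\
F^p_i&=I-\frac1r\sum_{k\sim i}T^p_{ki},\\
U^{p+1}_{ik}&=\Big(F^p_i+\frac1rT^p_{ki}\Big)^{-1}.
\end{align*}
The ball of radius $2p+2$ about $i$ induces a tree. These formulas are the successive Schur complements obtained by eliminating that tree from its leaves, and the signs cancel in each step. Every matrix inverted above, and every $F_i^p$, is therefore a Schur complement of a principal submatrix of the block matrix. They are all positive definite, and in particular $0\prec F^p_i\preceq I$.

3) \textit{A bound for one receiver}: Averaging the definition of $T^p_{ki}$ over $i\sim k$ gives
\[
M_k^{-1}=\frac1r\sum_{i\sim k}\Big[(T^p_{ki})^{-1}+\frac{r-1}rE_kU^p_{ik}E_k\Big].
\]
The inverse is operator decreasing and operator convex, so
\begin{equation}\label{e:avg}
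\frac{r-1}r\tr M_k\le\frac1r\sum_{i\sim k}\tr\big[(T^p_{ki})^{-1}+E_kU^p_{ik}E_k\big]^{-1}.
\end{equation}
Drop the indices for a moment. For $w$ in the range of $E$,
\[
w^T(T^{-1}+EUE)^{-1}w=\max_{z=Ez}\big(2w^Tz-z^TT^{-1}z-z^TUz\big).
\]
For any symmetric $\Theta$, split $w=(I-\Theta)w+\Theta w$ and maximize the two parts separately. Summing over an orthonormal basis of the range gives
\begin{equation}\label{e:split}
\tr(T^{-1}+EUE)^{-1}\le\tr\big[T(I-\Theta)E(I-\Theta)\big]+\tr\big[U^{-1}\Theta E\Theta\big].
\end{equation}

4) \textit{Summation over the graph}: For antenna $i$, put
\[
L_i=\frac1r\sum_{k\sim i}E_k,\qquad\Theta_i=(I+L_i^{1/2})^{-1}.
\]
Then $(I-\Theta_i)^2=\Theta_iL_i\Theta_i=\kappa(L_i)$, and both $\kappa(L_i)$ and $\Theta_i^2$ lie between $0$ and $I$. Let $1\le p\le r$. Use (\ref{e:split}) with $\Theta_i$ on each edge $ik$, and recall that $(U^p_{ik})^{-1}=F_i^{p-1}+\frac1rT^{p-1}_{ki}$. Since $E_k\preceq I$, the three resulting terms satisfy
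\begin{align*}
\frac1r\sum_{k\sim i}\tr\big[T^p_{ki}(I-\Theta_i)E_k(I-\Theta_i)\big]&\le\tr\big[(I-F_i^p)\kappa(L_i)\big],\\
\frac1r\sum_{k\sim i}\tr\big[F_i^{p-1}\Theta_iE_k\Theta_i\big]&=\tr\big[F_i^{p-1}\kappa(L_i)\big],\\
\frac1{r^2}\sum_{k\sim i}\tr\big[T^{p-1}_{ki}\Theta_iE_k\Theta_i\big]&\le\frac1r\tr(I-F_i^{p-1})\le\frac Nr .
\end{align*}
Summing (\ref{e:avg}) over $k$ therefore gives
\[
\frac{r-1}r\sum_k\tr M_k\le\sum_i\Big\{\tr\kappa(L_i)+\tr\big[(F_i^{p-1}-F_i^p)\kappa(L_i)\big]+\frac Nr\Big\}.
\]
Average this over $p=1,\dots,r$. The middle term telescopes, and its average is at most $N/r$.

The function $\kappa$ is increasing and concave, since $\kappa'(\lambda)=(1+\sqrt\lambda)^{-3}$. Also $\sum_i\tr L_i=\sum_k\rank M_k\le dtN$. Jensen's inequality, applied to the $tN$ eigenvalues of the $L_i$, gives $\sum_i\tr\kappa(L_i)\le\kappa(d)tN$. We conclude that
\[
\sum_k\tr M_k\le\frac r{r-1}\Big(\kappa(d)+\frac2r\Big)tN\le\Big(\kappa(d)+\frac6r\Big)tN,
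\]
which completes the proof.

\end{document}
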